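# A CONVERSE TO THE DESCENT THEOREM FOR THE DAI–YUAN CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Yuan [4] showed that their conjugate gradient method needs no line search to generate descent directions for a strictly convex function. It is proved here that convexity is also necessary, for every $C^2$ function that has a bounded connected level set with regular boundary, containing a local minimizer at which the Hessian has distinct positive eigenvalues. Unless such a function is convex on the level set, some starting point on the boundary and some positive steplengths lead to an uphill direction. The iterates stay in the level set, but the function values are not required to decrease. If the minimizer is the only stationary point in the level set, the method can come arbitrarily close to every downhill direction at every point of that set. A nonconvex quartic in four variables, on which the method never goes uphill, shows that the eigenvalue condition cannot be omitted.

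**Keywords:** unconstrained optimization, conjugate gradient, descent property, convexity, reachable set.

## 1 INTRODUCTION

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is a smooth function with gradient $g$. Given $x_1$ and steplengths $\alpha_k>0$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $g_k=g(x_k)$. The method of Dai and Yuan [5] uses

$$\beta_k=\|g_k\|^2/d_{k-1}^Ty_{k-1},\qquad y_{k-1}=g_k-g_{k-1}, \tag{1.4}$$

and this choice gives

$$g_k^Td_k=\beta_k\,g_{k-1}^Td_{k-1}. \tag{1.5}$$

Theorem 2.1 of [4] deduces from (1.5) that all directions are downhill, whatever the steplengths, if $f$ is strictly convex on the level set of $x_1$. It is understood there that the level set is convex and contains the iterates. The convergence theorems of [4] rest on this result.

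Descent for nonconvex functions has been obtained by restricting the steplength, as with the Wolfe conditions in [5], or by changing $\beta_k$, as in Dai [3] and Hager and Zhang [9]. Dai [2] proved a self-adjusting property of (1.4) that needs no convexity, but it takes descent as a hypothesis. A survey is given in [10]. We know of no result on whether the convexity in Theorem 2.1 of [4] is necessary. The nearest results in spirit are the converse theorem of Alimisis [1] for linear convergence of the gradient method, and the study by Jordan [13] of reachable sets of iterations in numerical linear algebra.

It is easy to find one nonconvex function on which the method goes uphill. This leaves open the possibility that the theorem extends to a large nonconvex class. Indeed, (1.5) tests the curvature of $f$ only along the directions that the method generates, and a single scalar per iteration determines both the next point and the next direction. We will rule out any such extension under the following assumption. For a real number $c$, write

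$$\mathcal L=\{x: f(x)\le c\},\qquad \Gamma=\{x:f(x)=c\}.$$

**Assumption 1.1** *(1) $f$ is twice continuously differentiable on $R^n$, $\mathcal L$ is bounded and connected, and $g\ne0$ on $\Gamma$. (2) There is a point $x^*\in\mathcal L$ such that $g(x^*)=0$ and $\nabla^2f(x^*)$ has $n$ distinct positive eigenvalues.*

By a *run* we mean a finite sequence $x_1,d_1,\dots,x_k,d_k$ generated by (1.2)–(1.4) from some $x_1\in\Gamma$ with positive steplengths, such that all iterates lie in $\mathcal L$ and all gradients and denominators are nonzero. A run is *downhill* if $g_j^Td_j<0$ for all $j$. By (1.5), a run that is not downhill contains a direction with $g_j^Td_j>0$.

In this paper we prove that, under Assumption 1.1, every run is downhill if and only if $\mathcal L$ is convex and $f$ is convex on it (see Theorem 2.7). The reason is that the steplengths alone can steer the method arbitrarily close to any prescribed point and downhill direction, as long as no second stationary point intervenes (see Lemma 5 and Theorem 2.6). We then show by an explicit polynomial that the equivalence fails for $n\ge4$ if repeated eigenvalues are allowed (see Theorem 2.8). The scope of these results is discussed in the last section.

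## 2 MAIN RESULTS

Until Theorem 2.8 we suppose that Assumption 1.1 holds. After a translation and a rotation, $x^*=0$ and

$$A=\nabla^2f(0)=\mathrm{diag}(a_1,\dots,a_n),\qquad 0<a_1<\dots<a_n.$$

A *state* is a pair $(x,p)$ with $x\in\mathcal L$ and $g(x)^Tp=-1$. For two states we write $(x,p)\to(x',p')$ if

$$x'=x+tp,\qquad p'=p-\gamma g(x')\qquad\text{for some }t>0,\ \gamma>0. \tag{2.1}$$

In this case

$$\gamma=\frac{1+g(x')^Tp}{\|g(x')\|^2}. \tag{2.2}$$

A downhill run ends in the state $(x_k,p_k)$, where $p_k=d_k/|g_k^Td_k|$. Let $\mathcal R$ be the set of all such final states. We call a state *attainable* if it lies in the closure of $\mathcal R$.

**Lemma 1** *Let $(x,p)\to(x',p')$. If $(x,p)\in\mathcal R$, then $(x',p')\in\mathcal R$. If $(x,p)$ is attainable and $f(x')<c$, then $(x',p')$ is attainable.*

**Proof.** Let $(x,p)=(x_k,p_k)$ and take $\alpha_k=t/|g_k^Td_k|$. Then $x_{k+1}=x'$, and $p_k^Ty_k=\gamma\|g_{k+1}\|^2$ by (2.2). Hence

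$$d_{k+1}=-g_{k+1}+p_k/\gamma=p'/\gamma,$$

which proves the first statement. For the second, approximate $(x,p)$ by members of $\mathcal R$ and use the same $t$. The conditions $f(x')<c$, $g(x')\ne0$ and $\gamma>0$ persist under small perturbations. □

The next lemma says that, by passing close to the minimizer, the method can leave it in any direction with a very long vector $p$.

**Lemma 2** *For every $u\ne0$ there are states $(x_\varepsilon,p_\varepsilon)\in\mathcal R$, defined for small $\varepsilon>0$, such that $x_\varepsilon$ tends to $0$ and $\varepsilon p_\varepsilon$ tends to $-u$ as $\varepsilon\downarrow0$.*

**Proof.** Put $x_\varepsilon=\varepsilon A^{-1}u/\|u\|^2$, so that $g(x_\varepsilon)=\varepsilon u/\|u\|^2+o(\varepsilon)$. Let $x_1$ be a point of $\Gamma$ nearest to $x_\varepsilon$. It maximizes $f$ on the ball with centre $x_\varepsilon$ and radius $\|x_1-x_\varepsilon\|$, so $g_1$ is a positive multiple of $x_1-x_\varepsilon$. Thus $x_\varepsilon=x_1+tp_1$ with $t>0$ and $p_1=-g_1/\|g_1\|^2$.

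Since $\Gamma$ is compact, $p_1$ is bounded independently of $\varepsilon$. So (2.2) gives $\gamma=(1+o(1))\|u\|^2/\varepsilon^2>0$. By Lemma 1, the vector $p_\varepsilon=p_1-\gamma g(x_\varepsilon)$ has the required properties. □

We will construct runs backwards. Given a vector field $G$, a point $z$, a vector $u_0$ and positive parameters $\theta=(t_1,\gamma_1,t_2,\dots,\gamma_{m-1},t_m)$, put $z_0=z$, $\gamma_0=1$ and

$$u_j=u_{j-1}-\gamma_{j-1}G(z_{j-1}),\quad z_j=z_{j-1}+t_ju_j,\quad \phi_j=G(z_j)^Tu_j\quad(1\le j\le m). \tag{2.3}$$

We call this a *chain* for $G$, and we take $u_0=0$ unless another value is stated.

Suppose that $G=g$, that $(z,p)$ is a state, and that $u_0=-\varepsilon p$ with $\varepsilon>0$. If all $z_j\in\mathcal L$ and $\phi_1=\dots=\phi_m=\varepsilon$, then

$$(z_m,-u_m/\varepsilon)\to\dots\to(z_1,-u_1/\varepsilon)\to(z,p). \tag{2.4}$$

Indeed, the transition from $z_j$ to $z_{j-1}$ satisfies (2.1) with $t=\varepsilon t_j$ and $\gamma=\gamma_{j-1}/\varepsilon$.

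A chain is *exact* if $u_0=0$, $G(z)\ne0$ and $\phi_1=\dots=\phi_m=0$. In an exact chain,

$$\|u_{j+1}\|^2=\|u_j\|^2+\gamma_j^2\|G(z_j)\|^2,$$

so $u_j\ne0$ for $j\ge1$. Up to the scaling of its directions, an exact chain is a conjugate gradient iteration with exact line searches and arbitrary positive $\beta_j$. Thus (2.4) shows that reversing time turns free steplengths into free parameters $\beta_j$.

The next two lemmas concern the field $G(z)=Az$ on $R^m$, where $A=\mathrm{diag}(a_1,\dots,a_m)$ has distinct positive entries in increasing order. They will be applied to coordinate subspaces of $R^n$. For this field $z_j=\pi_j(A)z$ and $u_j=\omega_j(A)z$, where the polynomials

$$\pi_0=1,\quad\omega_0=0,\quad \omega_j(a)=\omega_{j-1}(a)-\gamma_{j-1}a\,\pi_{j-1}(a),\quad \pi_j=\pi_{j-1}+t_j\omega_j \tag{2.5}$$

depend only on the parameters. For $j\ge1$ both have degree $j$.

Suppose that no component $z^{(i)}$ of $z$ is zero. The linear conjugate gradient method [11] for $\frac12z^TAz$ then terminates in exactly $m$ steps. It yields an exact chain of length $m$ with $\gamma_j=\|Az\|^2/\|Az_j\|^2$ and

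$$\pi_m(a)=\prod_{i=1}^m(1-a/a_i). \tag{2.6}$$

Its parameters $\theta(z)$ are smooth rational functions of $z$ and of the $a_i$, homogeneous of degree zero in $z$. Its last direction $u(z)$ is conjugate to $Az,\dots,A^{m-1}z$. Solving this Vandermonde system gives

$$u(z)^{(i)}=\frac{\kappa(z)}{z^{(i)}a_i^2\prod_{l\ne i}(a_i-a_l)},\qquad \kappa(z)\neq0. \tag{2.7}$$

For chains of length $m$, define

$$K(\theta,z)=(z_m,\phi_1,\dots,\phi_{m-1})\in R^{2m-1}.$$

We call $z$ *regular* if it has no zero component and the square matrices $\partial K/\partial\theta$ and $\partial(K,u_m)/\partial(\theta,z)$ are both nonsingular at $(\theta(z),z)$.

**Lemma 3** *There is a nonzero polynomial $P$ on $R^m$ such that $z$ is regular whenever $P(z)\ne0$.*

**Proof.** Let $C(z)$ be the $(m-1)\times m$ matrix with entries $C_{ji}=\pi_j(a_i)\omega_j(a_i)$, evaluated at $\theta(z)$. We first show by induction on $m$ that $C(z)$ has rank $m-1$ for some $z$ without zero components.

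There is nothing to prove if $m=1$. Let $z'\in R^{m-1}$ be such a point for $a_1,\dots,a_{m-1}$, and let $z=(z',\eta)$ with $\eta$ tending to $0$. The parameters of the first $m-1$ steps tend to $\theta(z')$. So $C(z)$ tends to a matrix with upper left block $C(z')$ and last row

$$(0,\dots,0,\ \pi_{m-1}(a_m)\omega_{m-1}(a_m)),$$

where the polynomials are those of $z'$. Here $\pi_{m-1}(a_m)\ne0$ by (2.6). By conjugacy, the polynomials $\omega_j(a)/a$ are orthogonal for positive weights on $a_1,\dots,a_{m-1}$. Their zeros therefore lie in $[a_1,a_{m-1}]$, and $\omega_{m-1}(a_m)\ne0$. The limit has rank $m-1$, which completes the induction.

It follows that some minor of order $m-1$ of $C(z)$ is a nonzero rational function. Let $P$ be its numerator multiplied by $z^{(1)}\cdots z^{(m)}$, with $P(z)=z$ if $m=1$. Suppose that $P(z)\ne0$. We have

$$z_m=\pi_m(A)z,\qquad \phi_j=\sum_i a_i\,(z^{(i)})^2\,\pi_j(a_i)\omega_j(a_i),$$

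and $\pi_m(A)=0$ at $\theta(z)$. Thus the range of $\partial K/\partial z$ is $\{0\}\times R^{m-1}$. Differentiating $K(\theta(z),z)=0$ shows that the range of $\partial K/\partial\theta$ contains this subspace.

Now keep $A$ and $z$, but use the parameters that the linear conjugate gradient method would produce for nearby eigenvalues $\tilde a_l$. By (2.6),

$$z_m^{(i)}=z^{(i)}\prod_l(1-a_i/\tilde a_l).$$

The Jacobian of this expression with respect to $\tilde a$ is diagonal and nonsingular at $\tilde a=a$. Hence $\partial z_m/\partial\theta$ is onto, and so $\partial K/\partial\theta$ is nonsingular.

Finally, a null vector of $\partial(K,u_m)/\partial(\theta,z)$ must have the form $(\theta'(z)h,h)$ with $u'(z)h=0$. By (2.7), $h^{(i)}/z^{(i)}$ is then independent of $i$, so $h=\lambda z$. Since $u$ is homogeneous of degree one, $u'(z)z=u(z)\ne0$. Therefore $\lambda=0$. □

The proof of the following lemma is an algebraic form of the dimension argument used for accessibility in control theory (compare [12]).

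**Lemma 4** *If $z\in R^m$ has no zero component, then either $z$ is regular or some exact chain from $z$ ends at a regular point.*

**Proof.** For $m=1$, $z$ is regular. Let $m\ge2$. For any positive $\gamma_1,\dots,\gamma_{j-1}$, the equations $\phi_1=\dots=\phi_j=0$ determine

$$t_l=\gamma_{l-1}\|Az_{l-1}\|^2/u_l^TAu_l\qquad(1\le l\le j).$$

If some $z_l$ is zero, so are all later ones. Hence all these $t_l$ are positive when $z_j\ne0$, and it suffices to find $j$ and positive $\gamma_l$ with $P(z_j)\ne0$.

Let $Y_j\subset\mathbb C^{2m}$ be the Zariski closure of the set of pairs $(z_j,u_j)$ so obtained. It is irreducible, since these pairs are rational functions of the $\gamma_l$. Letting $\gamma_j$ tend to $0$ shows that $Y_j\subset Y_{j+1}$. By dimension, $Y_j$ equals a fixed variety $Y$ for all large $j$. It is contained in the quadric $Q=\{(x,u):x^TAu=0\}$.

Consider the two one-parameter groups

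$$D_s(x,u)=(x+su,u),\qquad E_s(x,u)=(x,u-sAx),\qquad s\in\mathbb C.$$

Let $X$ and $X'$ be the Zariski closures of $\bigcup_sD_sY$ and $\bigcup_sE_sY$. Both are irreducible, contain $Y$, and have dimension at most $\dim Y+1$. The identity

$$E_{\gamma_j}(z_j,u_j)=D_{-t_{j+1}}(z_{j+1},u_{j+1})$$

holds for all $\gamma_j>0$, so $X'\subset X$. Since $z$ is not an eigenvector, $z_1\ne0$ and $E_1(z_1,u_1)\notin Q$. Thus $X'\ne Y$. Consequently $X'=X$, this variety has dimension $\dim Y+1$, and it is invariant under both groups.

In particular $X$ contains $(z,0)=E_{-1}D_{-t_1}(z_1,u_1)$. It therefore contains

$$D_{t_m}E_{\gamma_{m-1}}\cdots D_{t_1}E_{\gamma_0}(z,0)=(\pi_m(A)z,\ \omega_m(A)z) \tag{2.8}$$

for arbitrary positive values of all $2m$ parameters, including $\gamma_0$.

The point (2.8) determines $\pi_m$ and $\omega_m$, because it gives their values at $a_1,\dots,a_m$, while $\pi_m(0)=1$ and $\omega_m(0)=0$. Comparing leading coefficients in (2.5) then recovers $t_m,\pi_{m-1},\gamma_{m-1},\omega_{m-1}$, and so on. So (2.8) is an injective continuous function of the parameters. By invariance of domain its image is open in $R^{2m}$.

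Hence $X=\mathbb C^{2m}$ and $\dim Y=2m-1$. The quadric $Q$ is irreducible because its rank is $2m\ge4$, so $Y=Q$. As $Q$ contains $(x,0)$ for every $x$, the polynomial $P(x)$ does not vanish identically on $Y$. Thus $P(z_j)\neq0$ for some choice of the parameters. □

We now return to $f$. For $f(0)<b\le c$, let $\Omega_b$ be the connected component of $\{x:f(x)<b\}$ that contains $0$.

**Lemma 5** *If $0$ is the only stationary point in $\Omega_b$, then every state $(x,p)$ with $x\in\Omega_b$ is attainable.*

**Proof.** Let $Z$ be the set of $x\in\Omega_b$ at which some state is not attainable, and let $F$ be its closure. Note that $0\notin Z$. If $(x,p)$ is not attainable, then neither is

$$(z,p(z)),\qquad p(z)=p/|g(z)^Tp|, \tag{2.9}$$

for $z$ near $x$. So $Z$ is open. Steps 1–4 show that $0\notin F$, and Step 5 shows that $F$ is empty.

*Step 1.* Fix an open ball $U\subset\Omega_b$ about $0$ on which $\nabla^2f$ is positive definite. We claim that an exact chain for $g$ that lies in $U$ and starts in $F$ also ends in $F$.

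The Jacobian of $(\phi_1,\dots,\phi_m)$ with respect to $(t_1,\dots,t_m)$ is triangular, with diagonal entries $u_j^T\nabla^2f(z_j)u_j>0$. Take a state $(z',p)$ that is not attainable, with $z'$ close to $z_0$, and then take $\varepsilon>0$ small. By the implicit function theorem, a small change of the $t_j$ gives a chain from $z'$ with $u_0=-\varepsilon p$ and all $\phi_j=\varepsilon$. By (2.4) and Lemma 1, its endpoint lies in $Z$. This endpoint can be made arbitrarily close to $z_m$, which proves the claim.

*Step 2.* Assume that $0\in F$. Put $g_\rho(x)=g(\rho x)/\rho$ for $\rho>0$, and $g_0(x)=Ax$. Both $g_\rho(x)$ and its derivative in $x$ are continuous in $(\rho,x)$ for $\rho\ge0$. So $\rho$ may serve as a parameter in the implicit function theorem. Multiplying the points and directions of a chain for $g_\rho$ by $\rho>0$ gives a chain for $g$ with the same $\theta$.

Let $T$ be the set of limits of sequences $v^\nu$ such that $\rho_\nu v^\nu\in F$ for some positive $\rho_\nu$ tending to $0$. Since $Z$ is dense in $F$, one may require $\rho_\nu v^\nu\in Z$. The set $T$ contains a unit vector, because $0\in F\setminus Z$.

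An exact chain for $g_0$ that starts in $T$ also ends in $T$. Indeed, the triangular Jacobian allows us to perturb it to exact chains for $g_{\rho_\nu}$ from $v^\nu$, and Step 1 applies to these after scaling.

Choose $\hat z\in T$ with the largest possible number $m\ge1$ of nonzero components, and let $V$ be the corresponding coordinate subspace. By Lemma 4 applied in $V$, we may suppose that $\hat z$ is regular in $V$. Put $\hat\theta=\theta(\hat z)$ and $\hat u=u(\hat z)\in V$. By (2.7), $\hat u$ has $m$ nonzero components. Fix $\rho_\nu$ tending to $0$ and $v^\nu$ tending to $\hat z$, with $\rho_\nu v^\nu\in Z$.

*Step 3.* Suppose that $m=n$. Since $\partial K/\partial\theta$ is nonsingular, the equation $K(\theta,v^\nu)=0$ for the field $g_{\rho_\nu}$ has solutions tending to $\hat\theta$. Fix a large $\nu$ and scale back. We obtain a chain for $g$ in $U$, with parameters $\bar\theta$ and initial point $\bar z\in Z$, for which $K=0$ and $\partial(K,u_n)/\partial(\theta,z)$ is nonsingular. Let $\bar u\ne0$ be its last direction.

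Let $(\bar z,p)$ be a state that is not attainable, and define $p(z)$ by (2.9). Take $(x_\varepsilon,p_\varepsilon)$ from Lemma 2 with $u=\bar u$. For the chain from $z$ with $u_0=-\varepsilon p(z)$, consider the $3n-1$ equations

$$z_n=x_\varepsilon,\qquad \phi_1=\dots=\phi_{n-1}=\varepsilon,\qquad u_n=-\varepsilon p_\varepsilon \tag{2.10}$$

in the $3n-1$ unknowns $(\theta,z)$. As $\varepsilon\downarrow0$, their right-hand sides tend to $(0,0,\bar u)$. By the implicit function theorem they have solutions tending to $(\bar\theta,\bar z)$.

These solutions also satisfy $\phi_n=-\varepsilon g(x_\varepsilon)^Tp_\varepsilon=\varepsilon$. So (2.4) and Lemma 1 give $(z,p(z))\in\mathcal R$. Letting $\varepsilon\downarrow0$ shows that $(\bar z,p)$ is attainable, a contradiction.

*Step 4.* Suppose that $m<n$, and let $\Pi$ be the orthogonal projection onto $V$. For chains of length $m$ for $g_\rho$, consider the equations

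$$\Pi z_m=0,\qquad\phi_1=\dots=\phi_{m-1}=0. \tag{2.11}$$

Since $\hat z$ is regular in $V$, they determine $\theta$ near $\hat\theta$ as a function of $(\rho,z)$ near $(0,\hat z)$. Let $e_\rho(z)\in V^\perp$ be the resulting endpoint $z_m$. Both $e_\rho(z)$ and its derivative in $z$ are continuous in $(\rho,z)$.

We have $e_0(z)=\pi_m(A)(I-\Pi)z$, where $\pi_m$ depends on $z$ through $\theta$. Since $(I-\Pi)\hat z=0$, the derivative of $e_0$ at $\hat z$ is $\pi_m(A)(I-\Pi)$. This matrix is nonzero, because by (2.6) the zeros of $\pi_m$ are the eigenvalues belonging to $V$, and the other eigenvalues differ from them. Thus, for large $\nu$, $e_{\rho_\nu}$ does not vanish identically near $v^\nu$.

As $Z$ is open, we may move $v^\nu$ slightly so that $e^\nu=e_{\rho_\nu}(v^\nu)\ne0$. Then $\delta_\nu=\|e^\nu\|$ tends to $0$. Along a subsequence, $e^\nu/\delta_\nu$ tends to a unit vector $e\in V^\perp$. The last directions $u^\nu$ of these chains tend to $\hat u$.

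We now continue the chains on the smaller scale $\sigma_\nu=\rho_\nu\delta_\nu$, using

$$g_{\rho_\nu}(\delta_\nu x)=\delta_\nu g_{\sigma_\nu}(x).$$

The equation $(e+s\hat u)^TA\hat u=0$ has the simple root $s=0$. So there are $s_\nu$ tending to $0$ such that $\xi^\nu=e^\nu/\delta_\nu+s_\nu u^\nu$ satisfies $g_{\sigma_\nu}(\xi^\nu)^Tu^\nu=0$. Replacing $t_m$ by $t_m+\delta_\nu s_\nu$ makes the chain exact, with endpoint $\delta_\nu\xi^\nu$.

Append one step with $\gamma_m=1/\delta_\nu$. Its direction $q^\nu=u^\nu-g_{\sigma_\nu}(\xi^\nu)$ tends to $q=\hat u-Ae$. The equation

$$(e+\tau q)^TAq=0 \tag{2.12}$$

has the simple root $\tau=\|Ae\|^2/q^TAq>0$. So the longer chain is exact for some $t_{m+1}=\delta_\nu\tau_\nu$ with $\tau_\nu$ tending to $\tau$. By Step 1, $\sigma_\nu(\xi^\nu+\tau_\nu q^\nu)\in F$, and therefore $\zeta=e+\tau q\in T$.

Now $\Pi\zeta=\tau\hat u$ has $m$ nonzero components. Also $\zeta\ne\Pi\zeta$, for otherwise (2.12) would read $\tau\hat u^TA\hat u=0$. This contradicts the maximality of $m$. Together with Step 3, it proves that $0\notin F$.

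*Step 5.* Suppose that $F$ is nonempty, and let $\bar x$ minimize $f$ on this compact set. Then $f(\bar x)<b$, so $\bar x\in\Omega_b\setminus\{0\}$ and $g(\bar x)\ne0$. Take states $(x^\nu,p^\nu)$ that are not attainable, with $x^\nu\in Z$ tending to $\bar x$. Choose $\gamma^\nu$ tending to infinity so fast that $p^\nu/\gamma^\nu$ tends to $0$, and put

$$q^\nu=-p^\nu-\gamma^\nu g(x^\nu),\qquad h_\nu(s)=f(x^\nu+sq^\nu/\|q^\nu\|).$$

Then $\|q^\nu\|$ tends to infinity, and $q^\nu/\|q^\nu\|$ tends to $-g(\bar x)/\|g(\bar x)\|$. Hence there are $s_0,\eta>0$ such that $h_\nu'\le-\eta$ on $[0,s_0]$ for large $\nu$. Fix $\Delta>s_0+\mathrm{diam}\,\Omega_b$, and let $\nu$ be so large that $\Delta/\|q^\nu\|\le\eta s_0/2$.

If $s_0\le s\le\Delta$ and $h_\nu'\le1/\|q^\nu\|$ on $[0,s]$, then

$$h_\nu(s)\le f(x^\nu)-\eta s_0/2, \tag{2.13}$$

and the corresponding segment lies in $\Omega_b$. A segment of length $\Delta$ cannot lie in $\Omega_b$. So there is a first $s\in(s_0,\Delta)$ with $h_\nu'(s)=1/\|q^\nu\|$.

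The corresponding point $z^\nu\in\Omega_b$ satisfies $(z^\nu,-q^\nu)\to(x^\nu,p^\nu)$. By Lemma 1, $z^\nu\in Z$. But (2.13) gives $f(z^\nu)<f(\bar x)$ for large $\nu$. This contradiction completes the proof. □

Our first theorem shows that the conclusion of the descent theorem of [4] cannot be sharpened to any angle condition, even for a single function and near a single point.

**Theorem 2.6** *Let Assumption 1.1 hold, and let $x^*$ be the only stationary point in $\mathcal L$. Then for every $x\in\mathcal L$, every unit vector $u$ with $g(x)^Tu<0$ and every $\varepsilon>0$, there is a downhill run of the method (1.2)–(1.4) such that*

$$\|x_k-x\|+\left\|\frac{d_k}{\|d_k\|}-u\right\|<\varepsilon. \tag{2.14}$$

**Proof.** Each component of the bounded set $\{f<c\}$ contains a local minimizer, so this set equals $\Omega_c$. It is dense in $\mathcal L$ because $g\ne0$ on $\Gamma$. We may therefore suppose that $x\in\Omega_c$, and apply Lemma 5 to the state $(x,u/|g(x)^Tu|)$. □

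We next prove the converse of the descent theorem. Here nothing is assumed about other stationary points.

**Theorem 2.7** *Let Assumption 1.1 hold. Then every run of the method (1.2)–(1.4) is downhill if and only if $\mathcal L$ is convex and $f$ is convex on $\mathcal L$. If $f$ is real analytic on $R^n$, this is also equivalent to $\mathcal L$ being convex and $f$ being strictly convex on $\mathcal L$.*

**Proof.** The sufficiency is the argument of [4]. Convexity gives $d_{k-1}^Ty_{k-1}\ge0$, and this number is nonzero in a run. So $\beta_k>0$, and (1.5) applies.

Conversely, suppose that every run is downhill. Let $b$ be the largest number in $(f(0),c]$ such that $0$ is the only stationary point in $\Omega_b$. It exists because values close to $f(0)$ have this property and $\Omega_b=\bigcup_{b'<b}\Omega_{b'}$.

Let $(x,p)$ be a state with $x\in\Omega_b$, and assume that $p^T\nabla^2f(x)p<0$. For some small $t>0$,

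$$f(x+tp)<c,\qquad g(x+tp)^Tp<-1. \tag{2.15}$$

By Lemma 5, these strict inequalities also hold for the final state $(x_k,p_k)$ of some downhill run. The step to $x_k+tp_k$ gives $g_{k+1}\ne0$ and $d_k^Ty_k<0$. Then $g_{k+1}^Td_{k+1}>0$ by (1.5), a contradiction. By scaling and continuity, it follows that $\nabla^2f$ is positive semidefinite on $\Omega_b$.

For fixed $x\in\Omega_b$, the set of $x'\in\Omega_b$ with $[x,x']\subset\Omega_b$ is open. It is also closed in $\Omega_b$, since $f\le\max\{f(x),f(x')\}<b$ on a limit of such segments. Hence $\Omega_b$ is convex, and $f$ is convex on its closure $M$.

On the boundary of $M$ we have $f=b>f(0)$, so $g\ne0$ there by convexity. By the implicit function theorem, each boundary point has a neighbourhood in which $\{f<b\}$ is connected and dense in $\{f\le b\}$. In that neighbourhood $\{f\le b\}$ coincides with $M$. Thus $M$ is both open and closed in $\{f\le b\}$.

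Choose a bounded open set $N\supset M$ whose closure meets $\{f\le b\}$ only in $M$ and contains no stationary point except $0$. Since $f>b$ on the boundary of $N$, we have $\Omega_{b'}\subset N$ for $b'$ slightly larger than $b$. The maximality of $b$ now forces $b=c$. As $\mathcal L$ is connected, $\mathcal L=M$, which proves the necessity.

Finally, an analytic function that is affine on a segment is affine on the whole line through it. This is impossible for a segment in the bounded level set $\mathcal L$. So in the analytic case convexity on $\mathcal L$ is strict. □

The distinctness of the eigenvalues may look like an artefact of the proof. The following example shows that it is not. It relies on the conservation of angular momentum, which is known for momentum methods on symmetric objective functions (see [7; 14]). For $x=(\xi_1,\xi_2,\xi_3,\xi_4)\in R^4$, put

$$v=\xi_1+\mathrm i\xi_2,\qquad w=\sqrt2\,(\xi_3+\mathrm i\xi_4),\qquad r=|v|^2+|w|^2,$$

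and define

$$f(x)=r+r^2+\tfrac52\,\mathrm{Re}(v^2\bar w). \tag{2.16}$$

**Theorem 2.8** *Let $f$ be the quartic (2.16) and let $c\ge1$. Then part (1) of Assumption 1.1 holds, $0$ is the only stationary point, $\nabla^2f(0)=\mathrm{diag}(2,2,4,4)$, and $f$ is not convex on $\mathcal L$. Nevertheless, every iteration (1.2)–(1.3), with arbitrary $x_1$, $\alpha_k$ and $\beta_k$, satisfies*

$$d_k^T\nabla^2f(x_k+td_k)\,d_k\ge\tfrac{23}{324}\|d_k\|^2\qquad\text{for all }k\text{ and all real }t. \tag{2.17}$$

*In particular, for every starting point and all positive steplengths, the method (1.2)–(1.4) is well defined and generates descent directions as long as $g_k\ne0$.*

**Proof.** Let $(v',w')$ be the complex coordinates of a direction $d$. Put $N=|v'|^2+|w'|^2\ge\|d\|^2$ and $h=\bar vv'+\bar ww'$. Expanding $f(x+td)$ gives

$$\tfrac12d^T\nabla^2f(x)d=(1+2r)N+4(\mathrm{Re}\,h)^2+\tfrac52\mathrm{Re}\left(v'^2\bar w+2vv'\overline{w'}\right). \tag{2.18}$$

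For $(v,w)=(\sqrt2s,s)$ and $(v',w')=(\sqrt2\,\mathrm i,-\mathrm i)$, the right-hand side is $3(1-2s)(1-3s)$. This is negative for $1/3<s<1/2$. Since $f=17/27<1$ at $s=1/3$, the function is not convex on $\mathcal L$.

We claim that

$$\mathrm{Im}\,h=0\quad\Longrightarrow\quad d^T\nabla^2f(x)d\ge\tfrac{23}{324}N. \tag{2.19}$$

Take $N=1$, and write

$$(|v|,|w|)=\rho(\cos\varphi,\sin\varphi),\qquad (|v'|,|w'|)=(\cos\psi,\sin\psi),\qquad \sigma=\varphi+\psi.$$

If $h$ is real, then $|\mathrm{Re}\,h|=|h|\ge\rho|\cos\sigma|$. So (2.18) is at least $1+D\rho^2-\frac52B\rho$, where

$$D=2\sin^2\sigma+6\cos^2\sigma,$$

$$\begin{aligned}B&=\cos^2\psi\sin\varphi+2\cos\varphi\cos\psi\sin\psi\\&=\cos\psi\,(1+\sin^2\psi)\sin\sigma+\cos^2\psi\sin\psi\cos\sigma.\end{aligned}$$

With $\tau=\sin^2\psi$, the Cauchy–Schwarz inequality gives

$$\frac{B^2}{D}\le\frac{(1-\tau)(1+\tau)^2}{2}+\frac{(1-\tau)^2\tau}{6}=\frac{50}{81}-\frac{(3\tau-1)^2(6\tau+19)}{162}\le\frac{50}{81}.$$

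Minimizing over $\rho$, we find that (2.18) is at least $1-\frac{25}{16}\cdot\frac{50}{81}=\frac{23}{648}$. This proves (2.19).

In particular $f$ is uniformly convex on every line through $0$. So $0$ is the only stationary point, and the level sets are bounded and star-shaped. The Hessian at $0$ is read off from (2.16).

The function is invariant under the rotations $(v,w)\mapsto(e^{\mathrm is}v,e^{2\mathrm is}w)$. Hence $g(x)^TJx=0$ for all $x$, where $J$ is the skew-symmetric matrix given by

$$Jx=(-\xi_2,\ \xi_1,\ -2\xi_4,\ 2\xi_3).$$

Thus $d_1^TJx_1=0$ and

$$d_{k+1}^TJx_{k+1}=\beta_{k+1}d_k^TJ(x_k+\alpha_kd_k)=\beta_{k+1}d_k^TJx_k.$$

By induction, $d_k^TJ(x_k+td_k)=0$ for all $k$ and $t$. Since $d^TJx=\mathrm{Im}\,h$, (2.17) follows from (2.19). Finally, (2.17) gives $d_k^Ty_k>0$ whenever $d_k\ne0$ and $\alpha_k>0$, so the last statement follows from (1.5) by induction. □

Adding $\xi_5^2+\dots+\xi_n^2$ to (2.16) gives such an example in every dimension $n\ge4$.

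## 3 SOME REMARKS

Counterexamples and worst-case bounds for conjugate gradient methods, such as those in [6], are usually obtained by designing a function to fit the iterates. In Theorem 2.7 the function is given, and only the starting point and the steplengths are chosen.

The exceptions to that theorem are unstable. Suppose that $f$ satisfies part (1) of Assumption 1.1, has a local minimizer in $\mathcal L$ with positive definite Hessian $A$, and is not convex on $\mathcal L$. The discriminant of $S^TAS$ is a nonzero polynomial in the matrix $S$. So for almost every $S$, including matrices arbitrarily close to the identity, the method applied to $f(Sx)$ has a run with an uphill direction. This applies in particular to (2.16).

The analysis in [4] also covers functions without a minimizer, such as $e^{-x}$. For these the converse fails already in the plane. Let

$$f(\xi_1,\xi_2)=\exp\left(-\xi_1+\tfrac12\sin\xi_2\right), \tag{3.1}$$

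whose level sets are not convex. Every vector $-g(x)$ lies in the convex cone $\{d: d^{(1)}>0,\ |d^{(2)}|\le d^{(1)}/2\}$, and on this cone

$$d^T\nabla^2f(x)d\ge\left(\tfrac9{16}-\tfrac18\right)f(x)\,(d^{(1)})^2>0.$$

By induction, for any positive steplengths every $\beta_k$ is positive, and every $d_k$ lies in the cone and is downhill.

Our runs first approach the minimizer and then climb away from it. They can be made to satisfy the nonmonotone Armijo inequality of [8] with unlimited memory,

$$f(x_{k+1})\le\max_{j\le k}f(x_j)+\delta\alpha_kg_k^Td_k, \tag{3.2}$$

provided that

$$0<\delta<\frac{c-f(x^*)}{\max_{x\in\Gamma}\|x-x^*\|\,\|g(x)\|}.$$

To see this, restrict $\mathcal R$ to runs satisfying (3.2), and add the open condition $f(x')<c-\delta t$ to (2.1). The bound on $\delta$ ensures this condition in Lemma 2, where $t=\|x_1-x_\varepsilon\|\,\|g_1\|$. In all other steps constructed in Lemma 5 and Theorem 2.7, $t$ is arbitrarily small while $f(x')$ stays away from $c$.

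Two questions remain. We have not determined the functions for which descent holds when every step must decrease $f$, so our results do not show that convexity is necessary for the line search theorems of [4]. We also do not know whether Theorem 2.7 holds with repeated positive eigenvalues when $n=2$ or $n=3$.
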